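# Device Sampling from Data Similarity in Federated Learning: Sharp Limits and Optimal Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Similarity-aware federated learning (FedL) samples $S$ devices and lets their neighbors offload to them, aiming to gather as much distinct data as possible. The choice is made from dataset sizes and pairwise similarities, however, and these do not determine how much distinct data it gathers. In this work, we determine the cost of the missing information. If each sampled device gathers the data of at most $d$ devices, the best approximation ratio of a deterministic rule on large networks is $d(S+1)/8$, up to an additive 2. A polynomial-time local search attains it. If the overlaps of up to $r$ datasets are known, with $r$ even, the best ratio is $(1+o(1))\,d(S+1)/(2r^2)$ as this quantity grows. Randomization can at most replace $S+1$ by $S$. For $d=1$, this gives the sharp leading constant for maximum coverage from $r$-wise intersection sizes. It is half of the factor $S/r^2$ given by Linial and Nisan's approximate inclusion–exclusion, although their factor is optimal for estimating the size of a union.

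## I. Introduction

Devices at the network edge often record the same things. Cars drive the same streets, and neighboring sensors observe the same events. In federated learning (FedL) [1], where a server can afford to train on only a few devices, duplicate data wastes part of a small budget.

Wang et al. [2] addressed this by combining device sampling with device-to-device (D2D) offloading. Their method is steered by a similarity matrix, whose entry $\lambda_{i,j}$ is the fraction of device $i$'s data that has a counterpart at device $j$. They use it to discount duplicate transfers and to select devices whose neighborhoods complement one another.

The matrix describes pairs of devices, while the data gathered by a sampled set is a union over many devices. This raises a question that precedes the design of any sampler: *how close to the best sampled set can a server come if all it knows about the data is the dataset sizes and the similarity matrix?* We answer it up to an additive constant. We also determine what is gained by measuring similarity between merged datasets, which reveals overlaps of higher order.

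### A. Related Work

The method of [2] and its extension [3] selects devices with a graph convolutional network (GCN). Other FedL schemes optimize an objective that is itself defined by pairwise distances [4]. In data integration, sources have been ordered using incomplete overlap statistics [5]. We seek the optimal worst-case guarantee for the true amount of distinct data. With full information this is maximum coverage, for which the greedy algorithm has ratio $e/(e-1)$ [6].

The closest result is due to Linial and Nisan [7]. For $r\ll\sqrt K$, intersections of up to $r$ sets determine the size of a union of $K$ sets within a factor of about $K/r^2$, and no better. Maximizing their estimate over all sampled sets gives a ratio of about $dS/r^2$, the best earlier guarantee that we know. Downie et al. [8] showed that for general monotone submodular functions, the values of sets of size at most $r$ cannot give a ratio below $S/r$. Their positive results depend on curvature. Gao and Gao [9] proved exponential lower bounds on the number of adaptive intersection queries needed to choose the better of two unions. That is a choice with $S=1$, where the gain found here is absent.

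Several of our tools have precedents. Local search on an auxiliary objective was applied to coverage by Filmus and Ward [10], and summing swap inequalities for a quadratic objective is standard in diversity maximization [11]. For committee elections, Halpern et al. [12] hid one candidate with private supporters among others having the same low-order statistics. Our lower bound hides a whole group, at every order and with the optimal constant. It uses a classical quadrature from the circle of ideas around M. Riesz's interpolation formula [13].

### B. Motivating Toy Example

Consider 81 fleets of 80 cars, without offloading. A shared map has total size 1, and its tiles are three quarters rural and one quarter urban. One fleet is special. Each of its cars holds every urban tile, no rural tile, and private data of size $1/8$. For each tile, every other fleet independently does one of two things with equal probability: it copies the special fleet, or it lets each of its cars hold the tile on a fair coin toss.

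| | Ordinary cars only | Involving the special fleet |
|---|---|---|
| Dataset size | $\frac34\cdot\frac14+\frac14\cdot\frac34=\frac38$ | $\frac14+\frac18=\frac38$ |
| Overlap within a fleet | $\frac34\cdot\frac18+\frac14\cdot\frac58=\frac14$ | $\frac14$ |
| Overlap across fleets | $\frac34\cdot\frac1{16}+\frac14\cdot\frac9{16}=\frac3{16}$ | $\frac14\cdot\frac34=\frac3{16}$ |

These expectations become exact if every outcome of the coins is listed as a tile. All similarities then equal $2/3$ within a fleet and $1/2$ across fleets, whichever fleet is special.

A server that samples $S=80$ cars must skip some fleet. If it skips the special one, it gathers at most 1, while $1/4+S/8=10.25$ was available. We will show that this example is essentially the worst case.

### C. Outline and Summary of Contributions

- We formulate sampling with offloading for a server that knows overlaps up to order $r$ (Sec. II).
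- We develop a local search whose ratio is about $d(S+1)/(2r^2)$ for every even $r$. This improves the guarantee from [7] by a factor of $2S/(S+1)$ (Sec. III).
- We construct indistinguishable networks showing that no deterministic rule beats $d(S+1)/(2r^2)$, and that randomization barely helps (Sec. IV).
- We evaluate the bounds and discuss their consequences for similarity-based FedL (Sec. V).

## II. System and Optimization Model

This section describes the devices (Sec. II-A), the server's information (Sec. II-B), and the sampling problem (Sec. II-C).

### A. Edge Device and Offloading Model

Device $i\in\mathcal N=\{1,\dots,N\}$ holds a finite dataset $\mathcal D_i$ of size $D_i$. We write $D_{\max}=\max_i D_i>0$. The *pool* $\mathcal N_i$ consists of $i$ and the devices that can offload to it in one hop. Pools have at most $d$ members, so $d=1$ means no offloading.

**Assumption 1.** Two datapoints are similar exactly when they are identical, and each device stores a datapoint at most once. Processing and transfer capacities do not bind.

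Any similarity notion that is an equivalence relation fits this assumption once classes are treated as datapoints. Such networks are special cases of the model in [2], obtained by placing distinct datapoints farther apart than the similarity threshold. Our lower bounds therefore apply to that model as well.

Sampling $\mathcal S\subseteq\mathcal N$ makes the following data available for training:

$$
\mathcal U(\mathcal S)=\bigcup_{i\in\mathcal S}\ \bigcup_{j\in\mathcal N_i}\mathcal D_j .
$$

### B. Data Similarity Model

The *overlap* of a nonempty $T\subseteq\mathcal N$ is $|\bigcap_{i\in T}\mathcal D_i|$, and its *order* is $|T|$.

**Definition 1** (Order-$r$ rule). An order-$r$ rule chooses at most $S$ devices from the pools and the overlaps of order at most $r$. Its computation is unrestricted.

Since $D_i\lambda_{i,j}=|\mathcal D_i\cap\mathcal D_j|$, an order-2 rule knows exactly the sizes and the similarity matrix. Higher even orders arise when datasets are merged before they are compared. The sizes and pairwise similarities of all unions of at most $t$ datasets give the sizes of all unions of at most $2t$ datasets, and conversely. By inclusion–exclusion, this is the same as knowing the overlaps up to order $2t$.

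Let $x_i(\omega)$ indicate whether $\omega\in\mathcal D_i$. If $\psi$ is a polynomial of degree at most $r$ with no constant term, then $\sum_\omega\psi(x_1(\omega),\dots,x_N(\omega))$ is a linear combination of overlaps of order at most $r$. An order-$r$ rule can thus evaluate it.

### C. Sampling Optimization

For a budget $1\le S\le N$, the server would like to attain

$$
C^\star=\max_{|\mathcal S|=S}|\mathcal U(\mathcal S)| .
$$

**Definition 2** (Optimal ratio). A rule with output $\mathcal S$ has ratio $\rho$ if $C^\star\le\rho\,\mathbb E|\mathcal U(\mathcal S)|$ on every network with $N$ devices and pools of size at most $d$. We write $\rho_r$ for the infimum over deterministic order-$r$ rules, and $\rho_r^{\rm rand}$ for the infimum over randomized ones.

**Solution overview.** We will show that $\rho_r$ is governed by

$$
z\triangleq\frac{d(S+1)}{2r^2}.
$$

Sec. III gives the upper bound and Sec. IV gives the lower bound. Corollary 1 combines them.

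## III. Developing the Sampling Algorithm

We first recall a polynomial that estimates a union (Sec. III-A). We then use it at half the available degree, leaving the other half for comparisons between groups of devices (Sec. III-B).

### A. Definitions and Preliminaries

**Lemma 1** (Linial–Nisan polynomial [7]). For integers $t,k\ge1$ there is a polynomial $q$ of degree at most $t$ with $q(0)=0$ and

$$
1\le q(n)\le 1+\frac{k-1}{t^2},\qquad n=1,\dots,k .
$$

For $t=1$ one may take $q(n)=n$.

*Proof.* See Appendix A. ∎

Fix an even order $r=2t$ and an integer $s\in\{1,\dots,S\}$. Take $q$ from Lemma 1 with $k=ds$, and set

$$
m=\lfloor S/s\rfloor,\qquad \Gamma=1+\frac{ds-1}{t^2},\qquad L=(m+1)\Gamma,\qquad h=\frac L2+1 .
$$

A *bundle* is a set $B$ of $s$ devices. Let $n_B(\omega)$ count the devices in $\bigcup_{i\in B}\mathcal N_i$ that hold $\omega$, and let $y_B(\omega)=q(n_B(\omega))$. Then $y_B$ lies in $[1,\Gamma]$ on $\mathcal U(B)$ and vanishes elsewhere.

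The *potential* of a list of bundles, which may overlap or repeat, is

$$
W(B_1,\dots,B_m)=\sum_\omega\Big(h\sum_{a}y_{B_a}(\omega)-\sum_{a\le b}y_{B_a}(\omega)\,y_{B_b}(\omega)\Big). \tag{1}
$$

The summand has degree at most $2t$ in the indicators and no constant term, so an order-$r$ rule can evaluate $W$.

### B. Sampling as a Local Search

**Algorithm 1.**

1. Start from any list of $m$ bundles.
2. While replacing one entry by another bundle raises $W$ by more than $D_{\max}/(16L)$, make such a replacement.
3. Sample $B_1\cup\dots\cup B_m$, which has at most $S$ devices.

For $r=2$ and $s=1$, the list consists of devices $i_1,\dots,i_S$. With $\lambda_{j,j}=1$, the potential is

$$
W=\Big(\frac{d(S+1)}2+1\Big)\sum_a\sum_{j\in\mathcal N_{i_a}}D_j-\sum_{a\le b}\ \sum_{j\in\mathcal N_{i_a}}\ \sum_{k\in\mathcal N_{i_b}}D_j\lambda_{j,k}.
$$

**Theorem 1** (Upper bound on the ratio). Algorithm 1 stops after at most $32\,dS\,L^3$ replacements, and its ratio is at most

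$$
\frac54+\frac{S}{ms}\Big(\frac{(m+1)\Gamma}{8}+\frac34\Big). \tag{2}
$$

*Proof.* See Appendix A. ∎

The proof never uses $W$ as an estimate of $|\mathcal U(\mathcal S)|$. It shows that any bundle holding much unseen data can profitably replace some entry of the list. This is how the guarantee can be better than the accuracy of every estimate.

## IV. Limits of Similarity-Based Sampling

We next construct networks that the server cannot tell apart (Sec. IV-A) and derive the optimal ratio from them (Sec. IV-B).

### A. Hiding a Group of Devices

**Proposition 1** (Indistinguishable networks). Let $r,K\ge1$ and $M\ge2$, and split $MK$ devices into $M$ groups of size $K$. Put

$$
\varepsilon=\frac{M}{2r^2(M-1)} .
$$

There are an integer $Q\ge1$ and assignments of datasets $I_1,\dots,I_M$ such that:

1. All the assignments have the same overlaps of order at most $r$.
2. In $I_g$, each device of group $g$ has $\varepsilon Q$ *private* datapoints, held by no other device. Apart from these, the network contains at most $Q$ distinct datapoints.

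*Proof.* See Appendix B. ∎

Each non-private datapoint is generated from two random angles $\alpha,\beta$. Devices in about half of the groups hold it with probability $\sin^2\frac{\alpha+\beta}2$, and the rest with probability $\sin^2\frac{\alpha-\beta}2$. We choose the law of the angles so that $g$ affects an overlap only through a mixed second derivative at $\alpha=\beta=0$. A product of two or more holding probabilities vanishes to fourth order there. Hence $g$ affects only the dataset sizes, and the private data cancels that effect.

### B. The Optimal Ratio

**Theorem 2** (Lower bound on the ratio). Let $r,d,S\ge1$.

1. If $N\ge dS(S+1)$, then $\rho_r\ge z$.
2. If $M=\lfloor N/(dS)\rfloor\ge2$, then $\rho_r^{\rm rand}\ge\big(\frac{2r^2}{dS}+\frac1M\big)^{-1}$.

*Proof.* See Appendix C. ∎

The second bound tends to $zS/(S+1)$ as $N\to\infty$. Combining Theorems 1 and 2 gives our main result.

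**Corollary 1** (Optimal ratio). Let $N\ge dS(S+1)$.

1. For the similarity matrix,
$$\frac{d(S+1)}8\le\rho_2\le\frac{d(S+1)}8+2,$$
and the upper bound is attained in polynomial time.
2. For every even $r$,
$$z\le\rho_r\le z+2\sqrt z+4 .$$
3. For fixed even $r$ and fixed $\eta\in(0,1]$, a polynomial-time order-$r$ rule has ratio $(1+\eta)z+O(1/\eta)$, with an absolute implied constant.

*Proof.* See Appendix C. ∎

The lost data can also be lost accuracy.

**Corollary 2** (Effect on learning). Let $N\ge dS(S+1)$. For every deterministic order-$r$ rule and every procedure that trains on the gathered data, there is a network with binary labels on which the trained model has expected error at least $\frac{z}{2(z+1)}$ over the distinct datapoints. On the same network, any model that fits the data of an optimal sampled set has error at most $\frac1{z+1}$.

*Proof.* See Appendix C. ∎

## V. Numerical Evaluation and Discussion

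Table I evaluates our bounds. The second and third rows use budgets and typical neighborhood sizes from the experiments of [2]. The lower bounds assume $N\ge dS(S+1)$.

**Table I.** Worst-case ratios, computed from the formulas above.

| $d$ | $S$ | $r$ | Lower bound $z$ | Algorithm 1 with $s=1$ | Estimation factor $dS/r^2$ |
|---|---|---|---|---|---|
| 1 | 100 | 2 | 12.625 | 14.625 | 25 |
| 10 | 5 | 2 | 7.5 | 9.5 | 12.5 |
| 80 | 6 | 2 | 70 | 72 | 120 |
| 80 | 6 | 4 | 17.5 | 20.16 | 30 |

*1) Selection versus estimation.* With $M=2$, Proposition 1 gives two assignments in which the union of the first group has size at least $KQ/r^2$ and at most $Q$, respectively. This recovers the estimation barrier of [7]. No guarantee based only on the accuracy of an estimate can therefore improve the last column.

*2) Learned samplers.* The trained GCN sampler of [2] reads dataset sizes, resource parameters, and the similarities along D2D links. With exact similarities and fixed resources, it is an order-2 rule. Theorem 2 applies to it whatever its architecture or training set. This is a worst-case statement and does not conflict with good performance on random networks.

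*3) When to measure similarity.* In [2], similarities after offloading are calculated from the earlier similarities and the offloading ratios, so no new overlap is measured. Suppose instead that sizes and similarities are measured on the pooled datasets $\mathcal U(\{i\})$ before sampling. Each pool then acts as one device, and Theorem 1 gives ratio $(S+1)/8+2$ for every $d$. In the third row of Table I, this lowers the optimal ratio from at least 70 to below 3.

## VI. Conclusion and Future Work

We determined how well devices can be sampled from data similarity alone. The optimal ratio is $d(S+1)/8$ up to an additive 2 for the similarity matrix, and asymptotically $d(S+1)/(2r^2)$ at every even order $r$.

Two leading constants remain open. For odd $r\ge3$, using Algorithm 1 at order $r-1$ leaves a gap of a factor $r^2/(r-1)^2$. For randomized rules with a fixed budget, the gap is $(S+1)/S$. Our algorithm also assumes exact overlaps, including those between devices with no D2D link. Noisy or missing entries, non-transitive similarity, and binding capacities are natural next steps.

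## Appendix A

**Proof of Lemma 1.** For $k=1$, take $q(n)=n$. Otherwise let $T_t$ be the Chebyshev polynomial of degree $t$, and set

$$
c=T_t\Big(\frac{k+1}{k-1}\Big),\qquad q(n)=\frac{c-T_t\big(\frac{k+1-2n}{k-1}\big)}{c-1}.
$$

The polynomial $T_t$ is convex on $[1,\infty)$, with $T_t(1)=1$ and $T_t'(1)=t^2$. Hence $c-1\ge2t^2/(k-1)$. Clearly $q(0)=0$. For $1\le n\le k$, the argument of $T_t$ lies in $[-1,1]$, so $1\le q(n)\le1+2/(c-1)$. For $t=1$ the formula reduces to $q(n)=n$. ∎

**Proof of Theorem 1.** Note that $L\ge2\Gamma\ge2$, so $\Gamma+1\le h\le L$. For a fixed datapoint, write $y_a=y_{B_a}(\omega)$ and $J=\sum_a y_a\in[0,m\Gamma]$.

*Termination.* Both $hJ$ and $\sum_{a\le b}y_ay_b$ lie in $[0,L^2]$. They vanish outside a set of at most $dS\,D_{\max}$ datapoints. Thus $|W|\le dS\,L^2D_{\max}$, which gives the bound on the number of replacements.

*The swap inequality.* Consider the final list, and let $\mathcal U=\bigcup_a\mathcal U(B_a)$. Fix any bundle $B$ and write $y=y_B(\omega)$. The summand of (1) equals $hJ-\frac12J^2-\frac12\sum_ay_a^2$. Replacing $B_a$ by $B$ changes it by

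$$
(y-y_a)\Big(h-\frac{2J+y-y_a}2-\frac{y+y_a}2\Big)=(y-y_a)(h-J-y).
$$

Summing over $a$ and using the stopping condition gives

$$
\sum_\omega G(\omega)\le\frac{mD_{\max}}{16L},\qquad G\triangleq(my-J)(h-J-y). \tag{3}
$$

*Datapoints in $\mathcal U$.* For fixed $J$, the function $G$ is concave in $y\in[0,\Gamma]$, so its minimum is at an endpoint. At $y=0$,

$$
G=-J(h-J)\ge-h^2/4 .
$$

At $y=\Gamma$, it is a monic quadratic in $J$ with roots $m\Gamma$ and $h-\Gamma$. The roots differ by $L-h\in[0,h]$, so again $G\ge-h^2/4$.

*Datapoints outside $\mathcal U$.* Here $J=0$ and $G=my(h-y)$. This is zero outside $\mathcal U(B)$. On $\mathcal U(B)$ we have $1\le y\le h-1$, so $G\ge m(h-1)=mL/2$.

Insert these bounds in (3). Since $h^2/(2L)=\frac L8+\frac12+\frac1{2L}\le\frac L8+\frac34$, we obtain

$$
|\mathcal U(B)\setminus\mathcal U|\le\frac1m\Big(\frac L8+\frac34\Big)|\mathcal U|+\frac{D_{\max}}{8L^2}. \tag{4}
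$$

*Comparison with the optimum.* Let $B$ be a uniformly random $s$-subset of an optimal sampled set $\mathcal S^\star$. Each point of $\mathcal U(\mathcal S^\star)$ lies in $\mathcal U(B)$ with probability at least $s/S$. Therefore

$$
C^\star\le|\mathcal U|+\frac Ss\,\mathbb E|\mathcal U(B)\setminus\mathcal U| .
$$

We have $S/s<m+1\le L$ and $D_{\max}\le C^\star$. Thus (4) yields

$$
C^\star\le\rho_0|\mathcal U|+\frac{C^\star}{8L},\qquad \rho_0\triangleq1+\frac S{ms}\Big(\frac L8+\frac34\Big).
$$

Finally, $S/(ms)<2$ gives $\rho_0\le\frac52+\frac L4\le\frac32L$. The ratio is therefore at most $\rho_0+\rho_0/(8L-1)\le\rho_0+\frac14$, which is (2). ∎

## Appendix B

We prove Proposition 1 with real masses in place of counts, and pass to integers at the end.

**Step 1: A law for the angles.** Given $v\in(0,2]$, choose $\gamma\in(0,\pi]$ with $1-\cos\gamma=v$. Let $\pi_v$ put on $\alpha_j=(\gamma+2\pi j)/r$, for $j=0,\dots,r-1$, the Fejér weight

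$$
w_j=\frac1{r^2}\Big|\sum_{l=0}^{r-1}e^{\mathrm il\alpha_j}\Big|^2=\frac1r\sum_{|l|\le r}\Big(1-\frac{|l|}r\Big)e^{-\mathrm il\alpha_j}\ \ge0 .
$$

The average $\frac1r\sum_je^{\mathrm in\alpha_j}$ equals $e^{\mathrm in\gamma/r}$ if $r$ divides $n$, and zero otherwise. For $0\le k\le r$, only $l=k$ and $l=k-r$ can therefore contribute to $\sum_jw_je^{\mathrm ik\alpha_j}$, which equals $1-\frac kr+\frac kre^{\mathrm i\gamma}$. The case $k=0$ shows that $\pi_v$ is a probability law. Taking conjugates for negative $k$, we get

$$
\mathbb E_{\alpha\sim\pi_v}e^{\mathrm ik\alpha}=1-\frac{v|k|}r+\mathrm i\,\frac{k\sin\gamma}r,\qquad |k|\le r. \tag{5}
$$

Let $f(\alpha,\beta)=\sum_{|k|,|l|\le r}c_{kl}e^{\mathrm i(k\alpha+l\beta)}$ satisfy $f(0,0)=0$ and $f(-\alpha,-\beta)=f(\alpha,\beta)$. Draw $\alpha,\beta$ independently from $\pi_v$ and multiply out the two copies of (5). The terms linear in $\sin\gamma$ cancel because $c_{kl}=c_{-k,-l}$. Using $\sin^2\gamma=v(2-v)$, we obtain

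$$
\mathbb Ef=-\frac vr\,R_1(f)+\frac{v^2}{r^2}\,R_2(f)+\frac{v(2-v)}{r^2}\,\partial_\alpha\partial_\beta f(0,0), \tag{6}
$$

where

$$
R_1(f)=\sum c_{kl}(|k|+|l|),\qquad R_2(f)=\sum c_{kl}|kl| .
$$

The value $R_1(f)$ depends only on the restrictions $f(\cdot,0)$ and $f(0,\cdot)$. The value $R_2(f)$ is unchanged when $\beta$ is replaced by $-\beta$.

**Step 2: The shared data.** Let $\mathcal X$ be the family of subsets of $\{1,\dots,M\}$ of size $\lfloor M/2\rfloor$ or $\lceil M/2\rceil$. It is closed under complements and under permutations of the groups. All sums over $X$ below range over $\mathcal X$. Put

$$
v_X=\frac M{2|X|}\in(0,2],\qquad Z=\sum_{X\not\ni g}|X|^2 .
$$

By symmetry, $Z$ does not depend on $g$. In $I_g$, the shared data has total mass 1, and the holders of a shared datapoint are drawn as follows:

1. Choose $X\not\ni g$ with probability $|X|^2/Z$.
2. Draw $\alpha,\beta$ independently from $\pi_{v_X}$.
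3. Let each device hold the datapoint independently, with probability $\sin^2\frac{\alpha+\beta}2$ if its group is in $X$ and $\sin^2\frac{\alpha-\beta}2$ otherwise.

**Step 3: The overlaps.** Fix a set $T$ of devices with $1\le|T|\le r$. If $a$ of them belong to groups in $X$, then all of $T$ hold the datapoint with conditional probability

$$
f_X(\alpha,\beta)=\Big(\sin^2\frac{\alpha+\beta}2\Big)^{a}\Big(\sin^2\frac{\alpha-\beta}2\Big)^{|T|-a}.
$$

This is a trigonometric polynomial of degree at most $r$ in each variable. It is even and vanishes at the origin, so (6) applies. The overlap of $T$ on the shared data is thus

$$
\frac1Z\sum_{X\not\ni g}\Big[-\frac{M|X|}{2r}R_1(f_X)+\frac{M^2}{4r^2}R_2(f_X)+\frac{M(|X|-M/4)}{r^2}\,\partial_\alpha\partial_\beta f_X(0,0)\Big]. \tag{7}
$$

We examine how each of the three terms depends on $g$.

*First term.* The restrictions $f_X(\alpha,0)=\sin^{2|T|}(\alpha/2)$ and $f_X(0,\beta)=\sin^{2|T|}(\beta/2)$ do not depend on $X$. Neither does $R_1(f_X)$. By symmetry, this term contributes the same amount for every $g$.

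*Second term.* Complementing $X$ replaces $\beta$ by $-\beta$ in $f_X$, and so preserves $R_2(f_X)$. Exactly one set in each complementary pair omits $g$. Hence $\sum_{X\not\ni g}R_2(f_X)=\frac12\sum_XR_2(f_X)$, which does not depend on $g$.

*Third term.* If $|T|\ge2$, then $f_X$ vanishes to order at least four at the origin, and the term is zero. If $T$ is a single device in group $g'$, then

$$
\partial_\alpha\partial_\beta f_X(0,0)=\mathbf 1[g'\in X]-\tfrac12 .
$$

The contribution of $-\frac12$ does not depend on $g$. The indicator contributes zero when $g'=g$. For $g'\ne g$, its contribution is the same for all $M-1$ choices of $g'$. Averaging over these choices shows that it equals

$$
\frac{M}{r^2(M-1)Z}\sum_{X\not\ni g}|X|\Big(|X|-\frac M4\Big)=\frac M{r^2(M-1)}\Big(1-\frac M{4Z}\sum_{X\not\ni g}|X|\Big). \tag{8}
$$

To evaluate this, average over $g$ and then pair each set with its complement:

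$$
Z=\frac1M\sum_X|X|^2(M-|X|)=\frac12\sum_X|X|(M-|X|)=\frac M2\sum_{X\not\ni g}|X| .
$$

So (8) equals $\frac M{2r^2(M-1)}=\varepsilon$.

We have shown that (7) has the form

$$
b(T)-\varepsilon\,\mathbf 1[T\text{ is a single device of group }g],
$$

where $b(T)$ does not depend on $g$. Giving each device of group $g$ private data of mass $\varepsilon$ makes every overlap of order at most $r$ equal to $b(T)$.

**Step 4: Finite datasets.** Let $\mu_g(P)$ be the mass of shared data in $I_g$ whose set of holders is exactly $P$. Steps 2 and 3 produce a real solution of the following system: $\mu_g(P)\ge0$, $\sum_P\mu_g(P)=1$, and for each $T$ with $1\le|T|\le r$, the quantity

$$
\sum_{P\supseteq T}\mu_g(P)+\varepsilon\,\mathbf 1[T\text{ is a single device of group }g]
$$

is the same for all $g$. This is a finite system of linear equations and inequalities with rational coefficients, so it has a rational solution.

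Let $Q$ be a common denominator of that solution and of $\varepsilon$. For each nonempty $P$, create $Q\mu_g(P)$ datapoints held exactly by $P$. Then add $\varepsilon Q$ private datapoints for each device of group $g$. The resulting assignments have both required properties. ∎

## Appendix C

**Proof of Theorem 2.** Apply Proposition 1 with $K=dS$. Split each group into $S$ blocks of $d$ devices, and let the pool of a device be its block. Any remaining devices are empty and isolated. In $I_g$, sampling one device from each block of group $g$ shows that $C^\star\ge\varepsilon KQ$. An order-$r$ rule receives the same input in all $M$ networks.

For part 1, take $M=S+1$, so that $\varepsilon K=z$. A deterministic rule samples no device from some group $g$. In $I_g$ it gathers at most $Q$ datapoints, while $C^\star\ge zQ$.

For part 2, the sampled pools contain at most $K$ devices in total. For some $g$, the expected number of these in group $g$ is at most $K/M$. In $I_g$ the rule gathers at most $Q+\varepsilon KQ/M$ datapoints in expectation. Its ratio is therefore at least $\big(\frac1{\varepsilon K}+\frac1M\big)^{-1}$, and $\varepsilon\ge1/(2r^2)$. ∎

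**Proof of Corollary 1.** The lower bounds are Theorem 2. For fixed $r$, the potential can be evaluated in polynomial time, and each step of Algorithm 1 examines at most $mN^s$ replacements. The algorithm thus runs in polynomial time when $r$ and $s$ are bounded.

*Part 1.* Take $t=s=1$. Then $m=S$ and $\Gamma=d$, so (2) equals $d(S+1)/8+2$.

*Part 2.* Since $S/(ms)<2$ and $\Gamma\le1+ds/t^2$, the bound (2) is at most

$$
\frac{11}4+\Big(1+\frac1m\Big)\Big(\frac{dS}{2r^2}+\frac S{8s}\Big). \tag{9}
$$

Let $\ell=\lceil\sqrt z\,\rceil$. If $S\le\ell$, take $s=1$. Then $m=S$, and (9) is at most $\frac{11}4+z+\frac{\ell+1}8$.

If $S>\ell$, take $s=\lfloor S/\ell\rfloor$. Then $\ell\le m\le S/s<2\ell$, and (9) is at most $\frac{11}4+z+\frac z\ell+\frac{\ell+1}4$. Both bounds are below $z+2\sqrt z+4$.

*Part 3.* Take $s=\min\{S,\lceil t^2/(d\eta)\rceil\}$, which is bounded for fixed $r$ and $\eta$. If $d\ge t^2/\eta$, then $s=1$ and $\Gamma\le(1+\eta)d/t^2$. So (2) is at most $(1+\eta)z+2$.

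Otherwise $ds<2t^2/\eta$ and $\Gamma\le3/\eta$, so (2) is at most $S\Gamma/(8s)+O(1/\eta)$. If $s=S$, the first term is also $O(1/\eta)$. If $s<S$, then $ds\ge t^2/\eta$. This gives $\Gamma\le(1+\eta)ds/t^2$, so the first term is at most $(1+\eta)z$. ∎

**Proof of Corollary 2.** Use the network $I_g$ from part 1 of Theorem 2. It has $zQ$ private datapoints and at most $Q$ others, and the rule gathers none of the private ones. Fix distinct features for all datapoints, label the shared ones 0, and label the private ones by independent fair bits.

These bits affect neither the overlaps nor the gathered data. The trained model therefore errs on each private datapoint with probability $1/2$. Private datapoints make up a fraction at least $z/(z+1)$ of the distinct data, so some fixed labeling gives expected error at least $z/(2(z+1))$. An optimal sampled set gathers at least $zQ$ of the at most $(z+1)Q$ distinct datapoints, which gives the second claim. ∎

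## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[2] S. Wang, M. Lee, S. Hosseinalipour, R. Morabito, M. Chiang, and C. G. Brinton, "Device sampling for heterogeneous federated learning: Theory, algorithms, and implementation," *IEEE INFOCOM*, 2021. arXiv:2101.00787.

[3] S. Wang et al., "Device sampling and resource optimization for federated learning in cooperative edge networks," arXiv:2311.04350, 2023.

[4] R. Balakrishnan, T. Li, T. Zhou, N. Himayat, V. Smith, and J. Bilmes, "Diverse client selection for federated learning via submodular maximization," *ICLR*, 2022.

[5] M. Salloum, X. L. Dong, D. Srivastava, and V. J. Tsotras, "Online ordering of overlapping data sources," *Proc. VLDB Endowment*, vol. 7, 2013.

[6] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions I," *Mathematical Programming*, vol. 14, 1978.

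[7] N. Linial and N. Nisan, "Approximate inclusion-exclusion," *Combinatorica*, vol. 10, 1990.

[8] A. Downie, B. Gharesifard, and S. L. Smith, "Submodular maximization with limited function access," arXiv:2201.00724, 2022.

[9] A. Gao and W. Gao, "A negative answer to Linial and Nisan's adaptive approximate inclusion-exclusion question and a sharp threshold for model pool selection," arXiv:2612.23797, 2026.

[10] Y. Filmus and J. Ward, "The power of local search: Maximum coverage over a matroid," *STACS*, 2012.

[11] A. Cevallos, F. Eisenbrand, and R. Zenklusen, "Local search for max-sum diversification," *SODA*, 2017. arXiv:1607.04557.

[12] D. Halpern, G. Kehne, A. D. Procaccia, J. Tucker-Foltz, and M. Wüthrich, "Representation with incomplete votes," *AAAI*, 2023. arXiv:2211.15608.

[13] A. Zygmund, *Trigonometric Series*, vol. II, ch. X. Cambridge University Press, 1959.
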